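# On Measuring the Effects of Data Mining Under General Losses

Claude

*Autonomous unpublished manuscript*

Ye (1998) showed that generalized degrees of freedom (GDF) yield an unbiased estimate of the quadratic loss of any modeling procedure. That estimate depends on the unknown mean and is tied to one loss function. This article asks how accurately the loss actually incurred by an arbitrary measurable procedure can be estimated from $n$ independent normal responses with known variance and unrestricted means. For every uniformly continuous loss, I bound the minimax error from both sides, up to polynomially small terms, by errors of best band-limited approximation to the loss. The two bandwidths are just above $\sqrt{\log n}$ and just below $\sqrt{(\log n)/3}$. For absolute error this gives the rate $1/\sqrt{\log n}$ and the constant to within a factor $\sqrt3$. The constant is found exactly if a vanishing fraction of the responses may be perturbed before fitting. I also disprove Ye's conjecture that orthogonal designs maximize the null GDF of subset selection. It fails for every even model size when there are sufficiently many candidate variables.

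KEY WORDS: Absolute error; Bernstein constant; Data perturbation; Degrees of freedom; Loss estimation; Minimax rate.

## 1. INTRODUCTION

A model found by searching the data looks better on those data than it is. Theorem 1 of Ye (1998) corrects for this under quadratic loss: a penalty of twice the GDF removes the bias for any procedure, and no other constant penalty has smaller mean squared error. The GDF is a covariance under the true mean, however, and must itself be estimated. The theorem also says nothing about absolute error, quantile loss, or other nonsmooth criteria.

Later work has concentrated on the first difficulty. The estimate of Stein (1981) requires weak differentiability. Tibshirani (2015) and Mikkelsen and Hansen (2018) accounted for jumps in the fitted values. Perturbation estimates were studied by Breiman (1992), Efron (2004), and Tian (2020). Oliveira, Lei, and Tibshirani (2021) gave an estimate that is unbiased for any procedure, but for its risk at an inflated noise level. These methods rely on quadratic or Bregman losses. For binary channels, Ordentlich (2020) showed that an unbiased loss estimate may fail to concentrate, and he restored concentration by randomizing the procedure.

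The closest result for a nonsmooth loss is that of Cai and Low (2011), who built on Lepski, Nemirovski, and Spokoiny (1999). They estimated $n^{-1}\sum|\mu_j|$, which is the absolute loss of the procedure that always fits zero. For unrestricted means they found the minimax mean squared error to be of order $1/\log n$, leaving the constant undetermined.

I show that this rate holds for the realized absolute loss of every procedure, however unstable, and I give corresponding bounds for all uniformly continuous losses. The constant of Cai and Low follows as a special case.

Section 2 defines the problem and gives the algorithm. Section 3 states the main results, and Section 4 applies them to particular losses. Section 5 treats Ye's conjecture on subset selection, and Section 6 discusses what remains open. Proofs are in the Appendix. The errors are normal throughout, with known variance scaled to 1.

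## 2. GENERAL LOSSES AND DATA PERTURBATION

Let $\mathbf Y=\boldsymbol\mu+\boldsymbol\varepsilon$, with $\boldsymbol\mu\in\mathbf R^n$ and $\boldsymbol\varepsilon\sim\mathrm N(\mathbf 0,\mathbf I)$. A modeling procedure $\mathcal M$ is any Borel map $\mathbf Y\mapsto\hat{\boldsymbol\mu}$. Write $r_j=y_j-\hat\mu_j$ and $\mathrm{RSS}=\sum r_j^2$. Ye's estimate of the quadratic loss is

$$A(\mathcal M,P)=\mathrm{RSS}-n+2P,\qquad P=D(\mathcal M)=\sum_j\operatorname{cov}(\hat\mu_j,y_j).$$

Even when $D(\mathcal M)$ is known, this estimate can be far from the loss incurred.

*Example 1.* Let $\boldsymbol\mu=\mathbf 0$. Fit $\hat{\boldsymbol\mu}=\mathbf Y$ if $y_1>0$, and $\hat{\boldsymbol\mu}=\mathbf 0$ otherwise. Then $D(\mathcal M)=n/2$, and in both cases the estimate misses the loss by $\mathbf Y'\mathbf Y\approx n$.

My target is therefore the realized loss

$$L=\frac1n\sum_{j=1}^n\ell(\hat\mu_j-\mu_j), \tag{1}$$

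where $\ell$ is uniformly continuous. Absolute, quantile, and Huber losses are examples. Uniform continuity gives a constant $\Lambda$ such that

$$|\ell(x+z)-\ell(x)|\le\Lambda(1+|z|). \tag{2}$$

With $\|X\|_2=(EX^2)^{1/2}$, define the minimax error

$$R_n(\ell)=\sup_{\mathcal M}\ \inf_{\hat L}\ \sup_{\boldsymbol\mu\in\mathbf R^n}\|\hat L-L\|_2 .$$

The estimator $\hat L$ may be randomized and may rerun $\mathcal M$.

*Definition 1.* Let $\mathcal B_\omega$ be the class of continuous real functions of at most polynomial growth whose distributional Fourier transform is supported in $[-\omega,\omega]$. The approximation error of $\ell$ at bandwidth $\omega$ is

$$\mathcal E_\ell(\omega)=\inf_{g\in\mathcal B_\omega}\sup_x|\ell(x)-g(x)|.$$

Equivalently, $g$ ranges over the entire functions of exponential type at most $\omega$ that are real and polynomially bounded on the line. The error is nonincreasing in $\omega$. Convolution with a band-limited Schwartz kernel and (2) show that it is finite for $\omega>0$.

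For $g\in\mathcal B_\omega$, put $g_j(x;\mathbf Y)=g(x-r_j)-\ell(-r_j)$. Because $\hat\mu_j-\mu_j=\varepsilon_j-r_j$,

$$\Big|L-\frac1n\sum_j\ell(-r_j)-\frac1n\sum_jg_j(\varepsilon_j;\mathbf Y)\Big|\le\sup_x|\ell(x)-g(x)|. \tag{3}$$

The first average is the apparent loss, which is observed. The second takes over the role of the GDF penalty. It is hard to estimate because the functions $g_j$ are chosen after the data are seen.

Let $\phi_s$ be the $\mathrm N(0,s)$ density, and let $\phi=\phi_1$. Let $\mathcal H$ be the Sobolev space with squared norm $\int(h^2+h'^2)$, in which $\sup|h|\le\|h\|_{\mathcal H}$. Give $\mathcal H^n$ the inner product obtained by averaging over the $n$ coordinates.

The following algorithm estimates $T=n^{-1}\sum h_j(\varepsilon_j;\mathbf Y)$ when $\|h_j(\cdot;\mathbf y)\|_{\mathcal H}\le1$. It uses kernels $K_j(\cdot;\mathbf y)$ for which $K_j*\phi$ is close to $h_j\phi$, and tuning constants $s,\rho,N$. The functions $h_j$ and $K_j$ are constructed from $g_j$ in the Appendix.

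*Algorithm 1*

- Set $\mathbf Y_0=\mathbf Y$, and draw $U$ uniformly from $\{0,\dots,N-1\}$.
- For $t=1,\dots,U$, set $y_{tj}=y_{t-1,j}+B_{tj}\eta_{tj}$, with independent $B_{tj}\sim\mathrm{Bernoulli}(\rho)$ and $\eta_{tj}\sim\mathrm N(0,s)$. Refit, and compute
$$V_t=\frac1{n\rho}\sum_jB_{tj}\frac{K_j(\eta_{tj};\mathbf Y_t)}{\phi_s(\eta_{tj})}.$$
- Let $\Phi_t=(h_j(\cdot;\mathbf Y_t))_{j\le n}\in\mathcal H^n$. Set $w_U=0$ and, for $t=U,\dots,1$,
$$w_{t-1}=w_t+(V_t-\langle w_t,\Phi_t\rangle)\Phi_t .$$
- Report $\hat T=\langle w_0,\Phi_0\rangle$, truncated to $[-1,1]$.

The statistic $V_t$ measures the penalty of the perturbed fit, which may bear no resemblance to the original fit. The backward recursion carries these measurements to the observed data. It succeeds because the datasets along the path have nearly the same distribution, and a sequential linear predictor cannot make many large errors.

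Several ingredients are borrowed. Sparse randomization appears in the work of Ordentlich (2020), and the kernels are deconvolution kernels in the spirit of Carroll and Hall (1988). The recursion is the least mean squares rule, whose error inequality was studied by Hassibi, Sayed, and Kailath (1996). Random stopping is a standard device in online learning (Helmbold and Warmuth 1995).

## 3. EVALUATION OF ARBITRARY MODELING PROCEDURES

*Theorem 1.* Let $\ell$ be uniformly continuous, let $n\ge2$, and put $\omega=\sqrt{\lambda\log n}$ for a fixed $\lambda>0$. The positive constants below depend only on $\ell$ and $\lambda$.

a. If $\lambda<1/3$, then for every $\mathcal M$ there is an estimator, obtained from refits of $\mathcal M$, such that
$$\sup_{\boldsymbol\mu}\|\hat L-L\|_2\le\mathcal E_\ell(\omega)+Cn^{-c}.$$

b. If $\lambda>1$, then for the procedure $\hat{\boldsymbol\mu}\equiv\mathbf 0$, every estimator satisfies
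$$\sup_{\boldsymbol\mu}E|\hat L-L|\ge\mathcal E_\ell(\omega)-Cn^{-c}.$$

c. If $\lambda<1$, then there are constants $s$ and $c_0$ with the following property. Form $\mathbf Y_1$ by adding independent $\mathrm N(0,s)$ noise to each response independently with probability $n^{-c_0}$. For every $\mathcal M$, the loss (1) of the fit $\hat{\boldsymbol\mu}(\mathbf Y_1)$ can be estimated with the bound in (a), using only $\mathbf Y$, $\mathbf Y_1$, and that one fit.

Parts (a) and (b) bound $R_n(\ell)$ from both sides. At worst, an unrestricted search reduces the usable bandwidth by a factor of essentially $\sqrt3$, relative to no search at all. Part (c) removes this factor when the data may be perturbed in advance. The bound in (b) applies to that setting too, because the zero fit is unaffected by perturbation.

Part (a) rests on the following result.

*Theorem 2.* Fix $0<\lambda<1/3$ and $p\ge0$. Suppose that the functions $g_j(x;\mathbf y)$ are jointly measurable, that $g_j(\cdot;\mathbf y)\in\mathcal B_\omega$ with $\omega=\sqrt{\lambda\log n}$, and that $|g_j(x;\mathbf y)|\le\Lambda(1+|x|)^p$. Then there is an estimator $\hat G$ such that

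$$\sup_{\boldsymbol\mu}\Big\|\hat G-\frac1n\sum_jg_j(\varepsilon_j;\mathbf Y)\Big\|_2\le C\Lambda n^{-c},$$

where $C$ and $c\in(0,1]$ depend only on $\lambda$ and $p$.

*Remark 1.* Quadratic loss is not uniformly continuous, but Theorem 2 covers it. Let $\bar r=(\mathrm{RSS}/n)^{1/2}$ and $u_j=r_j/\bar r$, with $u_j=0$ if $\bar r=0$. Take $g_j(x)=x\,u_j1\{|u_j|\le n^{c/2}\}$. The omitted terms contribute at most $n^{-c/2}\max|\varepsilon_j|$ to $n^{-1}\sum u_j\varepsilon_j$. Hence $\hat P=n(1-\bar r\hat G)$ satisfies

$$\left\|\frac{A(\mathcal M,\hat P)-\sum_j(\hat\mu_j-\mu_j)^2}{n(1+\bar r)}\right\|_2=O(n^{-c/3}),$$

uniformly in $\mathcal M$ and $\boldsymbol\mu$. By Example 1, the constant penalty $D(\mathcal M)$ does not have this property. I have not optimized the exponent.

## 4. APPLICATIONS TO NONSMOOTH LOSSES

For $\ell(x)=|x|^\alpha$ with $0<\alpha\le1$, rescaling gives $\mathcal E_\ell(\omega)=b_\alpha\omega^{-\alpha}$, where $b_\alpha=\mathcal E_\ell(1)$. This constant is positive, because a uniform limit of functions in $\mathcal B_1$ is smooth. By a theorem of Bernstein (see Lubinsky 2007), $b_1$ equals the Bernstein constant $\beta_*\approx.2802$. The latter is defined as the limit of $k$ times the error of best uniform approximation to $|x|$ on $[-1,1]$ by polynomials of degree $k$.

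*Corollary 1.* For $\ell(x)=|x|^\alpha$ with $0<\alpha\le1$,

$$b_\alpha\le\liminf_n(\log n)^{\alpha/2}R_n(\ell)\le\limsup_n(\log n)^{\alpha/2}R_n(\ell)\le3^{\alpha/2}b_\alpha .$$

With advance perturbation as in Theorem 1(c), the infimum of the attainable constants is exactly $b_\alpha$.

Thus, for absolute error, the constant for the worst procedure lies between .280 and .486. Quantile loss is $|x|/2$ plus a linear function, so its bounds are half as large.

*Corollary 2.* If $\mathbf Y\sim\mathrm N(\boldsymbol\mu,\mathbf I)$, then

$$\inf_{\hat L}\sup_{\boldsymbol\mu\in\mathbf R^n}E\Big(\hat L-\frac1n\sum_j|\mu_j|\Big)^2=\frac{\beta_*^2+o(1)}{\log n}.$$

The lower bound of Cai and Low (2011, thm. 3) has the constant $4\beta_*^2/(9e^2)$.

*Corollary 3.* Let $\ell$ be uniformly continuous. Then $R_n(\ell)=O(n^{-c})$ for some $c>0$ if and only if $\mathcal E_\ell(\omega)=O(e^{-c'\omega^2})$ for some $c'>0$. In particular, for an independent replicate $\mathbf Y^*$, the prediction error $n^{-1}\sum E[\ell(\hat\mu_j-y_j^*)\mid\mathbf Y]$ of any procedure can be estimated at a polynomial rate.

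## 5. GENERALIZED DEGREES OF FREEDOM AND ORTHOGONAL DESIGNS

For subset selection one might hope to avoid refitting by using a universal bound on the GDF. Suppose that $\boldsymbol\mu=\mathbf 0$ and that the best $k$ of $q\le n$ variables are fitted by least squares. The GDF is then

$$D(k)=E\max_{|S|=k}\|P_S\mathbf Y\|^2,$$

where $P_S$ projects onto the columns in $S$.

Let $\chi^2_{(i)}$ be the expected $i$th largest of $q$ independent $\chi^2_1$ variables. Ye (1998, thm. 4) showed that $D(k)=\sum_{i\le k}\chi^2_{(i)}$ for orthogonal designs, and that this value is an upper bound for all designs when $k=1$. He conjectured the bound for every $k$. Define

$$\Delta(q,k)=\sup_{\mathbf X}D(k)-\sum_{i\le k}\chi^2_{(i)},$$

with the supremum taken over designs of rank $q$. The conjecture states that $\Delta(q,k)=0$.

The case $k=q-1$ can be recast, through the dual basis, as a question about the expected minimum of squared normal variables. A three-variable example of van Handel (see Litvak and Tikhomirov 2018) shows that independence is not extremal for that question. The next result concerns small models chosen from many candidates.

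*Theorem 3.*

a. For every even $k$,
$$\liminf_{q\to\infty}\Delta(q,k)\ge1-2k\Big(\log2-\sum_{i=k/2+1}^k\frac1i\Big)>0 .$$
Equicorrelated designs suffice. For $k=2$ the bound is $3-4\log2\approx.227$.

b. There is a constant $c>0$ such that $\liminf_{q\to\infty}\Delta(q,k)\ge ck$ for all sufficiently large $k$.

Nearly collinear variables pick up their common direction in addition to their contrasts. Part (b) shows that this gain can be repeated across blocks, so no additive constant repairs the conjecture.

## 6. DISCUSSION: THE COST OF AN UNRESTRICTED SEARCH

Ye (1998, sec. 7) observed that a human analysis cannot be repeated on perturbed data. Theorem 1(c) needs no repetition. If the analyst sees only $\mathbf Y_1$, then someone who holds $\mathbf Y$ can assess the final fit. For absolute error, the worst-case accuracy of that assessment can be made asymptotically as close as desired to the optimum for a fit fixed in advance.

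Two gaps remain. I do not know whether the constant $1/3$ in Theorem 1(a) can be raised to 1, and I have no upper bound matching Theorem 3(b). The results are also asymptotic, and their constants have not been tuned for moderate $n$.

## APPENDIX: PROOFS

Write $\mathcal Ff(u)=\int e^{-\mathrm iux}f(x)\,dx$. For $d\ge2$, let $\zeta_d$ be a smooth even function with values in $[0,1]$, equal to 1 on $[1-d,d-1]$ and to 0 outside $[-d,d]$, with each derivative bounded uniformly in $d$. Total variation distance is denoted by TV. I use the standard bound $\mathrm{TV}(f^{\otimes n},g^{\otimes n})^2\le n\chi^2(f,g)/2$. Small values of $n$ are absorbed into the constants.

### Analysis of Algorithm 1

Assume that $h_j$ and $K_j$ are jointly measurable and that, for all $j$ and $\mathbf y$,

$$\|h_j\|_{\mathcal H}\le1,\qquad|K_j|\le\bar K,\qquad|K_j*\phi-h_j\phi|\le b, \tag{A.1}$$

where the functions $\bar K$ and $b$ do not depend on $j$ or $\mathbf y$. Put $\beta=\int b$ and $\kappa^2=\int\bar K^2/\phi_s$, and suppose that $1\le\kappa<\infty$. By the Cauchy–Schwarz inequality, $\int\bar K\le\kappa$. Let $e_{tj}=y_{tj}-\mu_j$ and $T_t=n^{-1}\sum h_j(e_{tj};\mathbf Y_t)$.

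*Lemma 1.* For $s>0$, $0<\rho\le1$, and $t\ge1$,

$$\|V_t-T_t\|_2\le\beta+2\rho\{t+(t-1)\kappa\}+3\kappa(n\rho)^{-1/2}.$$

*Proof.* The $e_{tj}$ are iid over $j$, with density $f_t=(1-\rho)f_{t-1}+\rho\,\phi_s*f_{t-1}$ and $f_0=\phi$. Hence $\int|f_t-\phi|\le2t\rho$.

Given $\mathbf Y_t$, the functions $h_j$ and $K_j$ are fixed and the pairs $(B_{tj},\eta_{tj})$ are independent over $j$, with

$$P(B_{tj}=1,\ \eta_{tj}\in d\eta\mid\mathbf Y_t)=\rho\,\phi_s(\eta)\frac{f_{t-1}(e_{tj}-\eta)}{f_t(e_{tj})}\,d\eta .$$

Therefore

$$E[V_t\mid\mathbf Y_t]=\frac1n\sum_j\frac{K_j*f_{t-1}}{f_t}(e_{tj}),\qquad E\operatorname{var}(V_t\mid\mathbf Y_t)\le\frac{\kappa^2}{n\rho}.$$

By (A.1), $|K_j*f_{t-1}/f_t-h_j|\le\Xi$, where

$$\Xi=\frac1{f_t}\min\{\,b+\bar K*|f_{t-1}-\phi|+|f_t-\phi|,\ \ \bar K*f_{t-1}+f_t\,\}.$$

The first expression in the minimum gives $E\,\Xi(e_{t1})\le\beta+2\rho\{t+(t-1)\kappa\}$. For the second, the Cauchy–Schwarz inequality and $\phi_s*f_{t-1}\le f_t/\rho$ give

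$$(\bar K*f_{t-1})^2\le\{(\bar K^2/\phi_s)*f_{t-1}\}\,f_t/\rho .$$

Thus $\|\Xi(e_{t1})\|_2\le\kappa\rho^{-1/2}+1\le2\kappa\rho^{-1/2}$. Because the $\Xi(e_{tj})$ are iid, the $L^2$ norm of their average is at most $E\,\Xi(e_{t1})+2\kappa(n\rho)^{-1/2}$. Adding the conditional variance term proves the lemma.

*Proposition 1.* Suppose that $s<1$, $n\rho\ge1$, and $M=Nn\rho\le\sqrt n$. Then, for every $\boldsymbol\mu$,

$$\|\hat T-T\|_2\le\beta+N^{-1/2}+C_s\{\kappa(n\rho)^{-1/2}+M^{1/2}n^{-1/4}\}.$$

*Proof.* Run the path to time $N$, and start the recursion from $w_N=0$. Let $w^*\in\mathcal H^n$ have as its $j$th coordinate the representer of evaluation at $\varepsilon_j$. Then $\|w^*\|\le1$, and

$$T_t^*=\langle w^*,\Phi_t\rangle=\frac1n\sum_jh_j(\varepsilon_j;\mathbf Y_t).$$

The vectors $\mathbf Y_t$ and $\mathbf Y$ differ in at most $\sum_{t',j}B_{t'j}$ coordinates, and this binomial count has mean $M\ge1$. Hence $\|T_t-T_t^*\|_2\le3M/n\le3n^{-1/2}$. Also $N\rho\le n^{-1/2}$, so Lemma 1 gives

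$$\|V_t-T_t^*\|_2\le\beta+10\kappa(n\rho)^{-1/2},\qquad1\le t\le N .$$

Put $a_t=\langle w_t-w^*,\Phi_t\rangle$ and $c_t=V_t-T_t^*$. Because $\|\Phi_t\|\le1$,

$$\|w_{t-1}-w^*\|^2-\|w_t-w^*\|^2\le2a_t(c_t-a_t)+(c_t-a_t)^2=c_t^2-a_t^2 .$$

Summing over $t$ gives $\sum a_t^2\le1+\sum c_t^2$ for every realization. Let $\hat T_t$ be $\langle w_t,\Phi_t\rangle$ truncated to $[-1,1]$. Truncation cannot increase the distance to $T_t$, so

$$\Big\{\frac1N\sum_{t=1}^NE(\hat T_t-T_t)^2\Big\}^{1/2}\le N^{-1/2}+\beta+13\kappa(n\rho)^{-1/2}. \tag{A.2}$$

Define $\Psi_u(\mathbf y)=E[(\hat T-T)^2\mid\mathbf Y=\mathbf y,U=u]$, which lies in $[0,4]$. The increments after time $t$ are independent of $\mathbf Y_t$, and $\hat T_t$ is exactly the output of the algorithm started at $\mathbf Y_t$ with $U=N-t$. Hence $E(\hat T_t-T_t)^2=E\Psi_{N-t}(\mathbf Y_t)$. It follows that

$$E(\hat T-T)^2=\frac1N\sum_{t=1}^NE\Psi_{N-t}(\mathbf Y)\le\frac1N\sum_{t=1}^NE(\hat T_t-T_t)^2+4\max_{t\le N}\mathrm{TV}(f_t^{\otimes n},\phi^{\otimes n}). \tag{A.3}$$

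Let $\theta=1-(1-\rho)^t\le M/n$. A coordinate is perturbed more than once with probability at most $(M/n)^2/2$. So $f_t$ lies within that TV distance of $(1-\theta)\phi+\theta\phi_{1+s}$. This mixture has $\chi^2$ divergence $\theta^2\{(1-s^2)^{-1/2}-1\}$ from $\phi$. Therefore

$$\mathrm{TV}(f_t^{\otimes n},\phi^{\otimes n})\le M^2/(2n)+C_sM/\sqrt n\le C_s'M/\sqrt n .$$

Combining this with (A.2) and (A.3) completes the proof.

### Proof of Theorem 2

Take $\Lambda=1$, and write $g$ for $g_j(\cdot;\mathbf y)$. All bounds are uniform in $j$ and $\mathbf y$, and the constructions preserve measurability.

*The functions $h_j$.* We have $g=g*\vartheta$, where $\mathcal F\vartheta(u)=\zeta_2(u/2\omega)$. Differentiating gives $|g'(x)|\le C\omega(1+|x|)^p$. Thus $h=g\,\zeta_{\log n}$ satisfies

$$\|h\|_{\mathcal H}\le H=C(\log n)^{p+1},\qquad|g(x)-h(x)|\le(1+|x|)^p1\{|x|>\log n-1\},$$

where we take $H\ge1$. The last bound has $L^2$ norm $O(1/n)$ under any fixed normal density.

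*The kernels.* Fix $v>0$ and $\delta>0$. Put $a=v/(1+v)$, $d=\delta\sqrt{\log n}$, and $\Omega=\omega+d$. Let

$$\gamma(x)=\phi(x)/\phi_{1+v}(x)=\sqrt{1+v}\,e^{-ax^2/2},$$

and define $\gamma_1$ by $\mathcal F\gamma_1=\zeta_d\mathcal F\gamma$. The transform $\mathcal F\gamma$ is proportional to $e^{-u^2/2a}$, with $a<1$. Bounding the integrals of the derivatives of $(1-\zeta_d)\mathcal F\gamma$ gives

$$(1+|x|)^{p+2}|\gamma(x)-\gamma_1(x)|\le Ce^{-d^2/4}.$$

Hence $\tilde g=g\gamma_1$ satisfies $\int|\tilde g|\le C$, and its Fourier transform is supported in $[-\Omega,\Omega]$. Define the real function

$$K(\eta)=\frac{\phi_v(\eta)}{2\pi}\int_{-\Omega}^{\Omega}\mathcal F\tilde g(u)\exp\Big(\frac{\mathrm iu\eta}a+\frac{u^2}{2a}\Big)du .$$

If $\eta\sim\mathrm N(0,v)$ and $\varepsilon\sim\mathrm N(0,1)$ are independent, then $\eta$ given $\eta+\varepsilon=x$ is $\mathrm N(ax,a)$. The conditional mean of the exponential is therefore $e^{\mathrm iux}$, and Fourier inversion gives $K*\phi=\tilde g\,\phi_{1+v}$. Because $g\phi=g\gamma\phi_{1+v}$,

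$$|K*\phi-h\phi|\le Ce^{-d^2/4}\phi_{1+v}+(1+|x|)^p1\{|x|>\log n-1\}\phi,\qquad|K|\le C\Omega e^{\Omega^2/2a}\phi_v .$$

The integral $\int\phi_v^2/\phi_s$ is finite when $v<2s$. In that case $h/H$ and $K/H$ satisfy (A.1), with

$$\beta\le C(n^{-\delta^2/4}+n^{-1}),\qquad\kappa^2=C(\log n)\,n^{(\sqrt\lambda+\delta)^2/a}. \tag{A.4}$$

*The tuning constants.* As $s\uparrow1$ and $v\uparrow2$, we have $a\uparrow2/3$. Because $\lambda<1/3$, we can fix $s<1$, $v<2s$, and $\delta>0$ such that

$$(\sqrt\lambda+\delta)^2/a=\tfrac12-4c_0,\qquad c_0>0 .$$

Take $n\rho=n^{1/2-2c_0}$ and $N=\lceil n^{c_0}\rceil$. Then $\kappa(n\rho)^{-1/2}\le C\sqrt{\log n}\,n^{-c_0}$ and $M/\sqrt n\le2n^{-c_0}$. By Proposition 1, $\hat G=H\hat T$ estimates $n^{-1}\sum h_j(\varepsilon_j;\mathbf Y)$ with error $O(n^{-c})$ for some $c\in(0,1]$. Replacing $h_j$ by $g_j$ adds $O(1/n)$.

### Proof of Theorem 1

(a) Choose $g\in\mathcal B_\omega$ with $\sup|\ell-g|\le\mathcal E_\ell(\omega)+1/n$. For $\omega\ge1$, (2) shows that the functions in (3) satisfy

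$$|g_j(x;\mathbf y)|\le\{\Lambda+\mathcal E_\ell(1)+1\}(1+|x|).$$

Set $\hat L=n^{-1}\sum\ell(-r_j)+\hat G$, and apply (3) and Theorem 2.

(c) Use the same $g$, with residuals computed from $\mathbf Y_1$. Then (3) holds with $e_{1j}$ in place of $\varepsilon_j$. The construction leading to (A.4) is valid for every fixed $\lambda$. Because $\lambda<1$, we can take $v=s$ large and $\delta$ small so that

$$(\sqrt\lambda+\delta)^2/a=1-3c_0,\qquad c_0>0.$$

Let $\rho=n^{-c_0}$ and $\hat L=n^{-1}\sum\ell(-r_j)+HV_1$. Lemma 1 with $t=1$ gives

$$H\|V_1-T_1\|_2\le H\{\beta+2\rho+3\kappa(n\rho)^{-1/2}\}=O(n^{-c}).$$

Because $f_1\le\phi+\phi_{1+s}$, replacing $h_j$ by $g_j$ again adds $O(1/n)$.

(b) I compare two product priors, as did Lepski et al. (1999) and Cai and Low (2011); see Polyanskiy and Wu (2019) for the underlying duality. Reflection does not change $\mathcal E_\ell$, so we may write $L=n^{-1}\sum\ell(\mu_j)$.

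Define the real Schwartz function $\psi$ by $\mathcal F\psi(u)=(1-\zeta_\omega(u))e^{-u^2/2}$. Then $\int\psi=0$, and $\phi-\psi$ has bandwidth $\omega$. Plancherel's theorem gives

$$\int(1+x^2)^2\psi^2\le C\omega^4e^{-(\omega-1)^2}. \tag{A.5}$$

Because $\lambda>1$, the right side is at most $Cn^{-1-4c}$ for some $c\in(0,1/2]$.

The function $\ell_0=\ell-\ell*\phi$ is bounded and continuous, and $\ell-\ell_0-\ell*\psi\in\mathcal B_\omega$. By (2) and (A.5),

$$\sup|\ell*\psi|\le\Lambda\int(1+|x|)|\psi|\le Cn^{-1/2}.$$

Thus $\mathcal E_{\ell_0}(\omega)\ge\mathcal E_\ell(\omega)-Cn^{-1/2}$.

Consider the functional $f\mapsto\int\ell_0f$ on the real functions $f\in L^1$ with $\mathcal Ff=0$ on $[-\omega,\omega]$. By the Hahn–Banach theorem it has an extension $e\in L^\infty$ of the same norm. The function $\ell_0-e$ annihilates this subspace, so it agrees almost everywhere with a member of $\mathcal B_\omega$. By continuity, the norm is at least $\mathcal E_{\ell_0}(\omega)$. We can therefore choose $f$ in the subspace with

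$$\int|f|=1,\qquad\int\ell_0f\ge\max\{0,\ \mathcal E_\ell(\omega)-Cn^{-1/2}\}.$$

Let $\varrho$ be the Cauchy density, and let $\theta=n^{-2c}$. Because $\int f=0$, the functions

$$\pi_\pm=(1-\theta)(|f|\pm f)+\theta\,|f|*\varrho$$

are probability densities. Draw the $\mu_j$ independently from $\pi_+$ or from $\pi_-$. The marginal densities $p_\pm=\pi_\pm*\phi$ satisfy

$$p_+-p_-=2(1-\theta)f*\psi,\qquad p_-\ge\theta\,|f|*\tilde\varrho,$$

where $\tilde\varrho=\varrho*\phi\ge1/\{C(1+x^2)\}$. The Cauchy–Schwarz inequality gives $(f*\psi)^2\le\{|f|*(\psi^2/\tilde\varrho)\}(|f|*\tilde\varrho)$. Hence

$$\chi^2(p_+,p_-)\le\frac4\theta\int\frac{\psi^2}{\tilde\varrho}\le Cn^{-1-2c},$$

and the two laws of $\mathbf Y$ are within TV distance $Cn^{-c}$.

Estimating $L$ is equivalent to estimating $L'=L-n^{-1}\sum\ell(y_j)$. Under either prior, $L'$ is an average of iid terms bounded by $\Lambda(1+|\varepsilon_j|)$. It is therefore within $Cn^{-1/2}$, in $L^2$, of its mean $m_\pm=\int\ell_0\pi_\pm$. Any estimator $\hat L'$ satisfies

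$$E_+|\hat L'-m_+|+E_-|\hat L'-m_-|\ge(m_+-m_-)(1-Cn^{-c}).$$

Because $m_+-m_-=2(1-\theta)\int\ell_0f$ and $\ell_0$ is bounded, part (b) follows.

### Proof of the Corollaries

For Corollary 1, let $\lambda\uparrow1/3$ in Theorem 1(a), $\lambda\downarrow1$ in (b), and $\lambda\uparrow1$ in (c). Corollary 2 follows from (b) and (c) applied to the zero fit. Averaging over the perturbation removes the randomization without increasing the mean squared error.

The equivalence in Corollary 3 follows from (a), (b), and the monotonicity of $\mathcal E_\ell$. The prediction error is (1) with the uniformly continuous loss $\ell*\phi$. For this loss, (A.5) gives $\mathcal E_{\ell*\phi}(\omega)\le\sup|\ell*\psi|\le Ce^{-\omega^2/4}$.

### Proof of Theorem 3

The GDF depends on the design only through its Gram matrix, so any ambient dimension may be used. Consider a block of columns $\mathbf e_0+\tau\mathbf e_j$, with orthonormal vectors $\mathbf e_j$, and let $Z_j=\mathbf e_j'\mathbf Y$. As $\tau\to0$, the span of a nonempty subset converges to the span of $\mathbf e_0$ and the contrasts $\mathbf e_j-\mathbf e_l$ within that subset. In the limit, a nonempty collection of disjoint pairs $(j,l)$ explains at least

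$$Z_0^2+\sum(Z_j-Z_l)^2/2.$$

Dominated convergence allows this limit to be taken for each fixed $q$. I pair the $i$th largest $Z_j$ with the $i$th smallest.

Define $Q$ by $P(Z_1^2>Q(x))=e^{-x}$. Mills' inequality gives $0\le Q'\le2$, and $Q'(x)\to2$ as $x\to\infty$. Let the block size grow, and choose a threshold $\xi$ so that the expected number of $Z_j^2>\xi$ in the block tends to $\nu$. Let $(\Gamma_i)$ and $(\Gamma_i')$ be the arrival times of independent unit-rate Poisson processes. The Poisson limit for extremes gives, jointly over any finite set of $i$, the following limits:

- The $i$th largest $Z_j^2$, minus $\xi$, tends in law to $2\log(\nu/\Gamma_i)$.
- The contribution of the $i$th pair, minus $2\xi$, tends in law to $G_i=2\log\{\nu^2/(4\Gamma_i\Gamma_i')\}$.

The second limit uses $(a+b)^2/2=a^2+b^2-(a-b)^2/2$, where the magnitudes $a$ and $b$ of the two extremes satisfy $a-b\to0$ in probability.

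These variables are also bounded in $L^2$, so their means converge. Indeed, $Q$ is Lipschitz, extreme exponential order statistics centered at the logarithm of the sample size are bounded in $L^2$, and $(a-b)^2\le|a^2-b^2|$. The event that an extreme has the wrong sign has exponentially small probability and is negligible.

(a) Use one block with $\nu=2$, and let $m=k/2$. With $\gamma_E$ denoting Euler's constant,

$$\sum_{i\le m}E\log\Gamma_i=m\Big(\sum_{i\le m}\frac1i-1-\gamma_E\Big).$$

Hence the lower limit of $\Delta(q,k)$ is at least

$$1-4\sum_{i\le m}E\log\Gamma_i-2\sum_{i\le k}E\log(2/\Gamma_i)=1-2k\Big(\log2-\sum_{i=m+1}^k\frac1i\Big).$$

The trapezoid rule overestimates $\int_m^kdx/x$, so $\log2<\sum_{i=m+1}^k1/i+1/(2k)$. This proves positivity.

(b) In one block, take $J=\max(1,\#\{i:G_i>0\})$ pairs. Their limiting gain above the threshold is

$$W=Z_0^2+\sum_iG_i^+-G_1^-.$$

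Both $J$ and $W$ have finite variance, and $EG_1^-=O(e^{-\nu/2})$. I first show that $EW>2\nu$ for large $\nu$.

The product $\Gamma_i\Gamma_i'$ has density $2x^{i-1}K_0(2\sqrt x)/\Gamma(i)^2$, where $I_0$ and $K_0$ now denote modified Bessel functions. Summing over $i$ shows that the points $S_i=2\sqrt{\Gamma_i\Gamma_i'}$ have mean density $xI_0(x)K_0(x)$. Write this density as $\{1+\varpi(x)\}/2$. Then $\varpi(x)=1/(8x^2)+O(x^{-4})$ at infinity (Olver, Lozier, Boisvert, and Clark 2010, sec. 10.40).

For $0<z<1$, Gauss's hypergeometric sum gives

$$\int_0^\infty x^{z-2}\{1+\varpi(x)\}\,dx=2\sum_iES_i^{z-2}=\frac{2^{z-1}\Gamma(z/2)^2\,\Gamma(1-z)}{\Gamma(1-z/2)^2}.$$

Splitting the integral at 1 shows that its meromorphic continuation to $1<z<3$ is $\int_0^\infty x^{z-2}\varpi(x)\,dx$. At $z=2$ the right side has value 0 and derivative $1/2$. Thus $\int\varpi=0$ and $\int\varpi(x)\log x\,dx=1/2$. Because $G_i=4\log(\nu/S_i)$,

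$$\sum_iEG_i^+=2\int_0^\nu\log(\nu/x)\{1+\varpi(x)\}\,dx=2\nu-1+\frac1{4\nu}+O(\nu^{-3}).$$

Fix $\nu$ large enough that $EW>2\nu$.

Now take $r=\lfloor(k-k^{2/3})/(2EJ)\rfloor$ mutually orthogonal blocks of this kind, together with one further block of orthonormal columns orthogonal to them. Give the blocks sizes asymptotically proportional to $\nu,\dots,\nu,1$. Choose $\xi$ so that $qP(Z_1^2>\xi)=r\nu+1$. Because $Q'\le2$,

$$\sum_{i\le k}\chi^2_{(i)}-k\xi\le qE(Z_1^2-\xi)^+\le2(r\nu+1). \tag{A.6}$$

There are finitely many ways to allocate $k$ columns among the pairs and the last block. So the expected best gain over these allocations converges, as $q\to\infty$, to its Poisson counterpart.

In that limit, take the $J$ pairs from each block if they use at most $k$ columns in total, and otherwise take none of them. By Chebyshev's inequality the second case has probability $O(k^{-1/3})$. By the Cauchy–Schwarz inequality it loses $O(k^{5/6})$ in expected gain.

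Complete the model with the best columns of the last block. The number needed is independent of that block and has mean $O(k^{2/3})$. Each such column has expected gain at least $-2\log k$. The total expected gain is therefore at least $rEW-o(k)$. Subtracting (A.6) gives

$$\liminf_{q\to\infty}\Delta(q,k)\ge r(EW-2\nu)-o(k),$$

which is at least $ck$ for all large $k$.

## REFERENCES

Breiman, L. (1992), "The Little Bootstrap and Other Methods for Dimensionality Selection in Regression: X-Fixed Prediction Error," *Journal of the American Statistical Association*, 87, 738–754.

Cai, T. T., and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

Carroll, R. J., and Hall, P. (1988), "Optimal Rates of Convergence for Deconvolving a Density," *Journal of the American Statistical Association*, 83, 1184–1186.

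Efron, B. (2004), "The Estimation of Prediction Error: Covariance Penalties and Cross-Validation," *Journal of the American Statistical Association*, 99, 619–632.

Hassibi, B., Sayed, A. H., and Kailath, T. (1996), "$H^\infty$ Optimality of the LMS Algorithm," *IEEE Transactions on Signal Processing*, 44, 267–280.

Helmbold, D. P., and Warmuth, M. K. (1995), "On Weak Learning," *Journal of Computer and System Sciences*, 50, 551–573.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Litvak, A. E., and Tikhomirov, K. (2018), "Order Statistics of Vectors With Dependent Coordinates, and the Karhunen–Loève Basis," *The Annals of Applied Probability*, 28, 2083–2104.

Lubinsky, D. S. (2007), "On the Bernstein Constants of Polynomial Approximation," *Constructive Approximation*, 25, 303–366.

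Mikkelsen, F. R., and Hansen, N. R. (2018), "Degrees of Freedom for Piecewise Lipschitz Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54, 819–841.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2021), "Unbiased Risk Estimation in the Normal Means Problem via Coupled Bootstrap Techniques," arXiv:2111.09447.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W. (eds.) (2010), *NIST Handbook of Mathematical Functions*, Cambridge, U.K.: Cambridge University Press.

Ordentlich, E. (2020), "Denoising as Well as the Best of Any Two Denoisers," arXiv:2007.05905.

Polyanskiy, Y., and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, With Applications to Estimating the Unseens," arXiv:1902.05616.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Tian, X. (2020), "Prediction Error After Model Search," *The Annals of Statistics*, 48, 763–784.

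Tibshirani, R. J. (2015), "Degrees of Freedom and Model Search," *Statistica Sinica*, 25, 1265–1296.

Ye, J. (1998), "On Measuring and Correcting the Effects of Data Mining and Model Selection," *Journal of the American Statistical Association*, 93, 120–131.
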